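\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\wE}{w\mbox{-}E}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\parindent 16pt
\title{\Large\bf Conflicting Ordering Cones and Lastingly Efficient Sets:
a $(p,q)$-Theorem for Compact Convex Sets in Dimension Three and Its Failure in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract}\ \ Let the steps of an inductive limit carry ordering cones $S_n$, which are allowed to conflict, and let $A$ be a compact convex set of dimension $d$ in the first step. Suppose that $d\leq 3$ and that among any $p$ of the cones some three have a common efficient point in $A$. Then a set of at most $p^C$ points contains an efficient point for every $S_n$, where $C$ is an absolute constant. The same holds for weak efficiency with solid cones, and for global proper efficiency with finitely many cones, each having such a point. For $d=3$, triples cannot be replaced by pairs, and convexity cannot be dropped. If $d\leq2$ and every five cones have a common efficient point, then a lastingly efficient point exists; for $d=3$, no number can take the place of five. In dimension four, one fixed sequence of polyhedral cones realizes every countable simplicial complex as the intersection pattern of the efficient sets of some compact convex set.

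\medskip
{\bf MR Subject Classification}\ \ 90C29, 52A35, 46A13
\end{minipage}
\end{center}

\section*{\large\bf 1 \ \ Introduction}

All locally convex spaces in this paper are real and Hausdorff. An ordering cone in such a space $X$ is a convex cone $S$, not necessarily closed, with $S\cap(-S)=\{0\}$. It is solid if $\inter S\neq\emptyset$. The efficient points of a nonempty set $A\subset X$ and, for solid $S$, its weakly efficient points form the sets
\begin{align*}
E(A,S)&=\{a\in A:\ (A-a)\cap(-S)=\{0\}\},\\
\wE(A,S)&=\{a\in A:\ (A-a)\cap(-\inter S)=\emptyset\}.
\end{align*}
A point $a\in A$ is globally properly efficient, written $a\in GHe(A,S)$, if $(A-a)\cap(-W)=\{0\}$ for some convex cone $W$ whose interior contains $S\setminus\{0\}$. Such a $W$ is called a dilating cone. We have $GHe(A,S)\subset E(A,S)\subset\wE(A,S)$; see [1, 2] for background.

Qiu [3] considered an inductive limit $(E,\xi)={\rm ind}(E_n,\xi_n)$ whose steps carry ordering cones $S_n$, together with a feasible set $A\subset E_1$. We write $\wE_n$ and $GHe_n$ when interiors are taken in $(E_n,\xi_n)$. He called a point lastingly efficient if it belongs to every $E(A,S_n)$, defined the weak and proper versions likewise, and asked whether such points exist. He proved that a countably compact $A$ has a lastingly weakly efficient point if the cones are solid and non-conflicting, which means that $-S_j\not\subset{\rm cl}_{\xi_n}(S_1+\cdots+S_n)$ whenever $j\leq n$.

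Non-conflict, like the classical existence conditions for a single cone (for example, see [4]), concerns the cones alone. But cones which conflict can still share efficient points of a given feasible set, because at a corner of the set different cones can use different supporting functionals. This raises two problems. Can the existence of a lastingly efficient point of a given set be decided by looking at boundedly many steps at a time? If not, does agreement within small groups of cones at least yield a short list of points which serves all the steps? We use the following terms.

\medskip
{\bf Definition 1.1}\ \ A set $Z\subset A$ is a {\it lastingly efficient set} if it meets $E(A,S_n)$ for every $n$. It is a {\it lastingly weakly efficient set} if it meets $\wE_n(A,S_n)$ for every $n$.

\medskip
{\bf Definition 1.2} (see [5])\ \ Let $p\geq q\geq 2$. An indexed family of sets has the {\it $(p,q)$-property} if among any $p$ of its members some $q$ have a common point. A set {\it pierces} the family if it meets every member.

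\medskip
For compact convex $A$, the answers depend on the dimension $d$ of the affine hull of $A$. When $A$ is the outcome set of a multiobjective problem, $d$ is at most the number of criteria.

If $d\leq2$, it is enough to look at five steps at a time, and five is the least such number (Theorem 2.1). If $d=3$, no bounded number of steps is enough (Example 4.2). Nevertheless, the $(p,3)$-property of the efficient sets gives a lastingly efficient set of at most $p^C$ points, with $C$ independent of the spaces, the cones and $A$. This is our main result (Theorems 4.1 and 4.2). It fails for the $(p,2)$-property and for nonconvex sets (Examples 4.1 and 4.3). In dimension four, the efficient sets can intersect in any prescribed pattern, so no $(p,q)$-property gives even a finite lastingly weakly efficient set (Theorem 5.1).

The closest earlier result is the theorem of Alon and Kleitman [5]: a finite family of convex sets in $R^k$ with the $(p,k+1)$-property can be pierced by boundedly many points. Its planar case is essentially the case of our theorem in which $A$ is a ball. We use that case in the proof, and we follow its general scheme, which combines a fractional Helly theorem, minimax duality and weak nets. The known extensions to good covers [6] and to families whose intersections have bounded Betti numbers [7] do not apply here, since their hypotheses force a finite Helly number. The extension to families of bounded VC-dimension [8] does not apply either, since the efficient sets of a ball already include copies of all convex polygons. See [9] for a survey of this subject.

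Section 2 translates the problem into one about convex polygons and disjoint tiles on a sphere. Section 3 solves that problem, Section 4 deduces the main result, and Section 5 treats dimension four. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line and which we do not try to optimize.

\section*{\large\bf 2 \ \ Conflicting cones and lastingly efficient points in dimension two}

The following notion lets us treat efficiency and weak efficiency together.

\medskip
{\bf Definition 2.1}\ \ A {\it strict cone} is a convex set $D\subset R^d\setminus\{0\}$, possibly empty, such that $tD\subset D$ for all $t>0$. For $A\subset R^d$ put
$$M(A,D)=\{a\in A:\ (A-a)\cap(-D)=\emptyset\}.$$
A family $(D_i)$ of strict cones is {\it compatible} if $0\notin\conv\bigcup_i D_i$.

\medskip
Let $A\subset E_1$ be finite-dimensional with more than one point. After a translation, $A$ lies in $L={\rm span}(A-A)$, which we identify with a Euclidean space. Then
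\begin{equation}
\begin{aligned}
E(A,S_n)&=M\big(A,\,L\cap (S_n\setminus\{0\})\big),\\
\wE_n(A,S_n)&=M\big(A,\,L\cap\inter_{\xi_n}S_n\big),
\end{aligned}
\end{equation}
and both cones on the right are strict. We identify linear functionals on $R^d$ with vectors. The first lemma is standard.

\medskip
{\bf Lemma 2.1}\ \ {\sl Let $A\subset R^d$ be nonempty and compact, and let $(D_i)$ be a family of strict cones.

{\rm (i)} If $(D_i)$ is compatible, then $\bigcap_iM(A,D_i)\neq\emptyset$. In particular, every $M(A,D_i)$ is nonempty.

{\rm (ii)} If $A$ is convex and $\bigcap_iM(A,D_i)$ is nonempty, then this intersection contains an extreme point of $A$.}

\medskip
{\bf Proof}\ \ (i) It suffices to treat the single strict cone $D=\conv\bigcup_iD_i$. We use induction on $d$. The case $D=\emptyset$, which includes $d=0$, is trivial. Otherwise take $f\neq0$ with $f\geq0$ on $D$, and let $F$ be the set of minimizers of $f$ on $A$. Then $M(F,D\cap\ker f)\subset M(A,D)$, and the left side is nonempty by induction.

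(ii) Let $a$ be a common point. By Minkowski's theorem, $a=tb+(1-t)b'$ with $b$ extreme, $b'\in A$ and $0<t\leq1$. If $b-u\in A$ for some $u\in D_i$, then $a-tu\in A$, which is impossible. So $b$ is a common point.\eop

A {\it spherical polytope} is the set of unit vectors in a convex cone generated by finitely many vectors lying in an open half-space $\{f>0\}$. For $d=2$ it is a closed arc of length less than $\pi$. For $d=3$ we call it a spherical polygon; points and arcs are allowed.

\medskip
{\bf Lemma 2.2}\ \ {\sl Let $A\subset R^d$ be compact and convex with more than one point, and let $D_1,\dots,D_m$ be nonempty strict cones. There exist nonempty spherical polytopes $K_1,\dots,K_m$ and a finite family ${\cal T}$ of pairwise disjoint spherical polytopes, called tiles, such that for every nonempty $I\subset\{1,\dots,m\}$:

{\rm (i)} $\bigcap_{i\in I}M(A,D_i)\neq\emptyset$ if and only if some tile meets all $K_i$ with $i\in I$;

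{\rm (ii)} if $\bigcap_{i\in I}K_i\neq\emptyset$, then $\bigcap_{i\in I}M(A,D_i)\neq\emptyset$.}

\medskip
{\bf Proof}\ \ By Lemma 2.1(ii), choose an extreme point in each nonempty intersection $\bigcap_{i\in I}M(A,D_i)$. Let $a_1,\dots,a_r$ be the distinct points chosen, and put $I_v=\{i:\,a_v\in M(A,D_i)\}$. For $i\notin I_v$ choose $b_{iv}\in A$ with $a_v-b_{iv}\in D_i$. Let $P\subset A$ be a finite set with at least two points which contains all $a_v$ and $b_{iv}$. Choose nonempty finite sets $G_i\subset D_i$ containing the vectors $a_v-b_{iv}$, and so large that $0\in\conv\bigcup_{i\in I}G_i$ whenever $(D_i)_{i\in I}$ is not compatible.

Let $i\in I_v$. We claim that $0$ is not a convex combination of
$$G_i\cup\{b-a_v:\ b\in P,\ b\neq a_v\}.$$
A combination giving positive weight to $G_i$ would produce $u\in D_i$ with $a_v-u\in A$. Any other combination would contradict the extremality of $a_v$. Hence some unit functional $f_{iv}$ is strictly positive on this finite set.

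Let $K_i$ be generated by the $f_{iv}$ with $i$ fixed, and let the tile $T_v$ be generated by the $f_{iv}$ with $v$ fixed. By Lemma 2.1(i), $K_i\neq\emptyset$. Every member of $K_i$ is strictly positive on $G_i$. Every member of $T_v$ has $a_v$ as its unique minimizer on $P$. So these sets are spherical polytopes, and the tiles are disjoint.

If $i\in I_v$, then $f_{iv}\in K_i\cap T_v$. If $i\notin I_v$, then every $f\in K_i$ satisfies $f(b_{iv})<f(a_v)$, so $K_i\cap T_v=\emptyset$. This proves (i). A common point of the $K_i$, $i\in I$, is strictly positive on $\bigcup_{i\in I}G_i$. Then $(D_i)_{i\in I}$ is compatible, and (ii) follows from Lemma 2.1(i).\eop

Efficient sets need not be closed. The next lemma describes their limit points, and will take us from finitely many cones to a sequence.

\medskip
{\bf Lemma 2.3}\ \ {\sl Let $A\subset R^d$ be compact and convex, $d\geq2$, and let $D$ be a strict cone. Suppose that
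$$a_k\in M(A,D),\qquad a_k\to a\notin M(A,D),\qquad \frac{a_k-a}{|a_k-a|}\to w.$$
Then there are orthonormal $f,g$ with $f(w)=0$ and the following property. If $F$ is the set of minimizers of $f$ on $A$ and $J$ is the set of minimizers of $g$ on $F$, then $a\in J$ and $M(J,D)\subset M(A,D)$. In particular, $J\neq\{a\}$.}

\medskip
{\bf Proof}\ \ Separating $A-a_k$ from $-D$, we obtain a unit functional $f_k$ which is nonnegative on $D$ and is minimized on $A$ at $a_k$. We may assume that $f_k\to f$. Then $f\geq0$ on $D$ and $a\in F$. From $f_k(a_k-a)\leq0\leq f(a_k-a)$ we get $f(w)=0$. Put $H=\ker f$. Since $a\in F\setminus M(A,D)$, the set $D\cap H$ is nonempty.

We look for a unit $g\perp f$ which is nonnegative on $D\cap H$ and is minimized on $F$ at $a$. Write $f_k=\alpha_kf+h_k$ with $h_k\perp f$; we may assume $\alpha_k>0$. Suppose first that $h_k\neq0$ infinitely often, and let $g$ be a cluster point of the corresponding $h_k/|h_k|$. Clearly $g\geq0$ on $D\cap H$. For $b\in F$ we have $f(b-a_k)\leq0$, so
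$$h_k(b-a_k)\geq f_k(b-a_k)\geq0.$$
Hence $g(b-a)\geq0$. In the remaining case $f_k=f$ and $a_k\in F$ for large $k$. Separate $F-a_k$ from $-(D\cap H)$ within $H$ by a unit functional $g_k$, and take for $g$ a cluster point of $(g_k)$.

Thus $a\in J$. Let $x\in J$, $b\in A$ and $x-b\in D$. Then $f(b)\leq f(x)$, so $b\in F$ and $x-b\in D\cap H$. Hence $g(b)\leq g(x)$ and $b\in J$. This proves $M(J,D)\subset M(A,D)$.\eop

{\bf Theorem 2.1}\ \ {\sl Let $A\subset R^2$ be nonempty and compact, let $(D_n)$ be a finite or infinite sequence of strict cones, and put $M_n=M(A,D_n)$.

{\rm (i)} If $A$ is convex and every five or fewer of the $M_n$ have a common point, then all of them have a common point. Five cannot be replaced by four.

{\rm (ii)} If the sequence is finite and $(M_n)$ has the $(p,2)$-property, then at most $4p$ points pierce $(M_n)$. Here $A$ need not be convex.}

\medskip
{\bf Proof}\ \ (i) In the plane the set $J$ of Lemma 2.3 is a single point. That lemma therefore shows that every $M_n$ is closed. If the assertion fails, there is thus a minimal finite subfamily with empty intersection, say $M_1,\dots,M_m$, with $m\geq6$. By minimality, its cones are nonempty.

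Apply Lemma 2.2. For each $i$ there is a tile $T_i$ which misses $K_i$ and meets all the other $K_j$. Renumber so that $T_1,\dots,T_m$ are in cyclic order. The arc $K_1$ misses $T_1$ and meets $T_2$ and $T_m$, so it contains the whole open arc running forward from $T_2$ to $T_m$. Likewise $K_4$ contains the open arc running forward from $T_5$ to $T_3$. As $m\geq6$, these two arcs cover the circle. But both have length less than $\pi$, a contradiction.

For sharpness, let $A$ be a regular pentagon with centre $0$ and vertices $a_1,\dots,a_5$, and let $D_i$ be a narrow open cone around the ray through $a_i$. Then $a_j\in M_i$ exactly when $j\neq i$. By Lemma 2.1(ii), the five sets have no common point.

(ii) A strict cone containing none of $\pm e_1,\pm e_2$ lies in an open quadrant. By Lemma 2.1(i), four points serve all such cones.

Now consider the cones containing a fixed $e\in\{\pm e_1,\pm e_2\}$. It suffices to treat the distinct ones which are maximal under inclusion. Their directions form intervals around $e$, so they can be numbered $D_1,\dots,D_m$ with $D_k\subset D_i\cup D_j$ for $i\leq k\leq j$. Then $M_i\cap M_j\subset M_k$. Put $i_1=1$. Let $j_r$ be the largest index with $M_{i_r}\cap M_{j_r}\neq\emptyset$, put $i_{r+1}=j_r+1$, and stop when $j_r=m$. One point pierces $M_{i_r},\dots,M_{j_r}$. The sets $M_{i_r}$ are pairwise disjoint, so there are at most $p-1$ of them. In total we use at most $4+4(p-1)$ points.\eop

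By (1), Theorem 2.1(i) answers the first problem for compact convex feasible sets of dimension at most two, both for efficiency and for weak efficiency.

\section*{\large\bf 3 \ \ Convex polygons and disjoint tiles}

In this section the tiles are finitely many pairwise disjoint convex polygons, on the unit sphere of $R^3$ or in the plane. There is no bound on the number of sides. Central projection identifies the spherical polygons in an open hemisphere with compact convex polygons in the plane.

A {\it polygonal set} is a union of relatively open faces of a finite arrangement of great circles or lines. The {\it trace} of a set on an indexed family consists of the members which the set meets. We use the following known facts.

\medskip
(F1) A finite family of nonempty compact convex sets in the plane with the $(k,3)$-property can be pierced by at most $Ck^7$ points ([5]; see [10] for the bound).

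(F2) A set system of VC-dimension at most $v$ on $N$ points has at most $(N+1)^v$ members. If the dual of a system has VC-dimension at most $v$, then the system has VC-dimension less than $2^{v+1}$ (see [11, Chapter 10]).

(F3) For a system of VC-dimension at most $v$ on a finite probability space, at most $C_v\delta^{-2}$ points pierce all members of measure at least $\delta$ (Haussler and Welzl; see [11, Chapter 10]).

\medskip
The first lemma adapts a standard argument for pseudo-discs [12], based on the sampling method of Clarkson and Shor [13].

\medskip
{\bf Lemma 3.1}\ \ {\sl Let each of ${\cal R}$ and $\Gamma$ be a finite family of pairwise disjoint connected polygonal sets, and let $N=|{\cal R}|$.

{\rm (i)} The members of $\Gamma$ have at most $(N+1)^4$ distinct traces on ${\cal R}$.

{\rm (ii)} For $k\geq2$, at most $C_kN$ of these traces have between $1$ and $k$ members.}

\medskip
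{\bf Proof}\ \ Choose a point in each nonempty intersection $R\cap\gamma$, where $R\in{\cal R}$ and $\gamma\in\Gamma$. Replace each set by a connected finite union of closed segments within it which contains its chosen points. This does not change the traces.

For ${\cal R}'\subset{\cal R}$, join two members of ${\cal R}'$ if they form the trace on ${\cal R}'$ of some $\gamma$. This graph is planar. Indeed, such a $\gamma$ contains an arc between the two members whose interior misses all members of ${\cal R}'$. Arcs belonging to different edges are disjoint, and we may contract each member of ${\cal R}'$ to a point.

Since the complete graph on five vertices is not planar, no five members of ${\cal R}$ are shattered by the traces. So (i) follows from (F2).

For (ii), discard every $\gamma$ whose trace has more than $k$ members. Let $H$ be the graph on ${\cal R}$ joining two members if some remaining $\gamma$ meets both. Take an induced subgraph with $n$ vertices and $l$ edges, and keep each of its vertices independently with probability $1/k$. Each of the $l$ edges belongs to the planar graph of the kept vertices with probability at least $k^{-2}(1-1/k)^{k-2}\geq 1/(3k^2)$. Taking expectations gives $l/(3k^2)\leq3n/k$, that is, $l\leq9kn$.

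Thus the vertices of $H$ can be ordered so that each has at most $18k$ later neighbours. Hence $H$ has at most $2^{18k}N$ nonempty cliques, and each trace to be counted is a clique.\eop

{\bf Lemma 3.2}\ \ {\sl Let $K_1,\dots,K_m$ be spherical polygons, not necessarily distinct, no three of which have a common point. Then at most $Cm^2$ three-element sets occur as traces of tiles on $(K_i)$.}

\medskip
{\bf Proof}\ \ The boundaries of two polygons may cross arbitrarily often, so we first simplify their arrangement. Call a nonempty set $K_i\cap K_j$, $i\neq j$, a lens. The lenses are pairwise disjoint. Call a component of $K_i\setminus\bigcup_{j\neq i}K_j$ a cell of $K_i$. For fixed $i$, form a bipartite graph by joining a cell of $K_i$ to each lens which meets its closure.

We claim that this graph is a forest. Regard $K_i$ as a planar polygon. Suppose that a cycle passes through a lens $L$, and let $Q\neq Q'$ be the two cells next to $L$ on the cycle. The union $Y$ of all vertices of the cycle other than $L$ is a connected subset of $K_i\setminus L$. Choose $\eta>0$ so small that
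$$U=\{x\in K_i:\ 0<{\rm dist}(x,L)<\eta\}$$
misses every lens. Let $\pi$ be the nearest-point projection onto $L$. For small $\theta>0$, the continuous map $\phi(x)=\pi(x)+\theta(x-\pi(x))$ sends $K_i\setminus L$ into $U$. Moreover $[x,\phi(x)]\subset U$ for $x\in U$. Take $x\in Q\cap U$ and $x'\in Q'\cap U$. The set $[x,\phi(x)]\cup\phi(Y)\cup[\phi(x'),x']$ is connected and lies in $U$. So $Q=Q'$, a contradiction.

The forest has at most $m-1$ lenses, so it has fewer than $m$ cells of degree at least two. A cell of degree zero is the whole of $K_i$. Now attach every cell of degree one to its lens, for all $i$. This partitions $\bigcup_iK_i$ into at most $\binom m2+m^2\leq2m^2$ connected polygonal regions. Each region meets at most two of the $K_i$. A connected set on which $\{i:\,x\in K_i\}$ is constant and nonempty lies in a single region.

For each triple to be counted, choose a tile with that trace. In it choose a path $\gamma$ of at most two geodesic segments which meets the three polygons. These paths are pairwise disjoint. Each segment meets each of the three polygons in an interval or not at all, and it misses the other polygons. So it splits into at most $13$ points and intervals on which $\{i:\,x\in K_i\}$ is constant. Hence $\gamma$ meets at most $26$ regions. By Lemma 3.1(ii), the paths have at most $Cm^2$ traces on the regions. Each such trace comes from at most $\binom{52}{3}$ triples.\eop

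We deduce a fractional Helly theorem. The sampling step follows Matou\v{s}ek [8], and the first step is the usual proof of the classical fractional Helly theorem [11, Section 8.1].

\medskip
{\bf Lemma 3.3}\ \ {\sl Let finitely many spherical polygons $K_i$ carry probability weights, and let $0<\beta\leq1$. Suppose that every tile, and every point of the sphere, meets polygons of total weight at most $\beta$. Let $\alpha$ be the probability that three independently drawn polygons meet a common tile. Then $\alpha\leq C\beta^{1/4}$.}

\medskip
{\bf Proof}\ \ Cover the sphere by the eight closed octants, and regard each as a planar triangle. Suppose that three polygons have a common point in a given octant. By Helly's theorem, the lexicographically least such point is already the least common point of two of them in that octant. Given those two, the third contains this point with probability at most $\beta$. So three independently drawn polygons have a common point with probability at most $24\beta$.

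Draw $m\geq3$ polygons independently, and consider three fixed positions in the sample. With probability $\alpha$ their polygons meet a common tile, which we choose as a function of these three alone. The probability that it meets another polygon of the sample is at most $m\beta$. Hence the three positions form a trace with probability at least $\alpha-m\beta$.

Lemma 3.2 applies unless three polygons of the sample have a common point. The latter event has probability at most $24\beta\binom m3\leq4m^3\beta$. Estimating the expected number of three-element traces, we get
$$(\alpha-m\beta)\binom m3\leq Cm^2+4m^3\beta\binom m3.$$
Thus $\alpha\leq C/m+5m^3\beta$. Take $m=\lceil3\beta^{-1/4}\rceil$.\eop

The next two lemmas provide weak nets.

\medskip
{\bf Lemma 3.4}\ \ {\sl Let $Q_1,Q_2,Q_3$ be pairwise disjoint convex sets in the plane. Suppose that the tiles carry probability weights and that every tile meets all three $Q_i$. Then some segment contained in one of the $Q_i$ meets tiles of total weight at least $1/36$.}

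\medskip
{\bf Proof}\ \ Fix a point $x_i(T)\in Q_i\cap T$ for each $i$ and each tile $T$. Given tiles $T_1,\dots,T_6$, consider the nine segments
$$s_{ij}=[x_i(T_i),x_i(T_j)]\subset Q_i,\qquad 1\leq i\leq3<j\leq6.$$
We claim that some $s_{ij}$ meets some $T_l$ with $l\notin\{i,j\}$.

Suppose not. Then the six tiles are distinct, since for any two indices there is a segment which involves the first and not the second. Segments with different $i$ are disjoint. Two segments with the same $i$ meet only at $x_i(T_i)$; otherwise one would contain the far endpoint of the other, which lies in a third tile. Contracting the tiles now gives a plane drawing of the complete bipartite graph $K_{3,3}$, which is impossible.

Draw $T_1,\dots,T_6$ independently. For one of the $36$ choices of $(i,j,l)$, the segment $s_{ij}$ meets $T_l$ with probability at least $1/36$. Since $T_l$ is independent of $s_{ij}$, some value of $s_{ij}$ is the required segment.\eop

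{\bf Lemma 3.5}\ \ {\sl Let the tiles on the sphere carry probability weights, and let $0<\varepsilon\leq1$. Suppose that each of finitely many spherical polygons $K_i$ meets tiles of total weight at least $\varepsilon$. Then there is a collection of at most $C\varepsilon^{-12}$ points and tiles such that every $K_i$ meets one of them.}

\medskip
{\bf Proof}\ \ For each $i$ there is a closed octant $O$ such that $K_i\cap O$ meets tiles of weight at least $\varepsilon/8$. We treat the octants separately, intersecting all sets with $O$ and normalizing the weights. So it suffices to prove the lemma in the plane.

Let $C_0$ bound the number of faces, of all dimensions, in an arrangement of $30$ lines. Put
$$k=\lceil8/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{72\,k^5(5C_0)^3}\geq c\,\varepsilon^6.$$
Call a segment heavy if it meets tiles of total weight at least $\delta$.

The union of any $m$ segments splits into at most $Cm^2$ disjoint points and open intervals, so that each segment is a union of these pieces. By Lemma 3.1(i), the tiles have at most $Cm^8$ traces on the $m$ segments. This is less than $2^m$ for large $m$. By (F2), the traces of segments on the tiles therefore form a system whose VC-dimension is bounded by an absolute constant. By (F3), there are at most $C\delta^{-2}\leq C\varepsilon^{-12}$ tiles such that every heavy segment meets one of them. These tiles serve every $K_i$ which contains a heavy segment.

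We show that the remaining polygons have the $(k,3)$-property; then (F1) completes the proof. Suppose that among some $k$ of them no three have a common point. A random tile meets on average at least $\varepsilon k$ of these $k$ polygons. So it meets at least five of them with probability at least $\varepsilon-4/k\geq\varepsilon/2$. Hence there are five of them, say $K_1,\dots,K_5$, such that the tiles meeting all five have weight at least $\varepsilon/(2k^5)$.

Three compact convex sets $K,K',K''$ without a common point lie in closed half-planes $H,H',H''$ without a common point. To see this, separate $K$ from $K'\cap K''$, then $K'$ from $H\cap K''$, and then $K''$ from $H\cap H'$. Apply this to the ten triples among $K_1,\dots,K_5$. The $30$ boundary lines divide the plane into at most $C_0$ disjoint convex faces, each of which meets at most two of $K_1,\dots,K_5$.

A tile meeting all five polygons therefore meets three sets of the form $K_i\cap F$ with three different faces $F$. By the pigeonhole principle, there are three such sets $Q_1,Q_2,Q_3$ for which the tiles meeting all three have weight at least $\varepsilon/(2k^5(5C_0)^3)=36\delta$. These sets are convex and pairwise disjoint. By Lemma 3.4, one of them contains a heavy segment. This contradicts the choice of the remaining polygons.\eop

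\section*{\large\bf 4 \ \ Existence of finite lastingly efficient sets in dimension three}

One more lemma is needed for infinite sequences of cones.

\medskip
{\bf Lemma 4.1}\ \ {\sl Let $A\subset R^3$ be compact and convex, and let $(D_n)$ be a sequence of strict cones. If every finite subfamily of the sets $M_n=M(A,D_n)$ has a common point, then at most $11$ points pierce $(M_n)$.}

\medskip
{\bf Proof}\ \ Choose $a_k\in M_1\cap\cdots\cap M_k$, and pass to a subsequence converging to some $a$. If $a_k=a$ infinitely often, then $a$ lies in every $M_n$. Otherwise we may assume that $(a_k-a)/|a_k-a|\to w$.

For each $n$ with $a\notin M_n$, Lemma 2.3 gives a nondegenerate segment $J_n\ni a$ with $M(J_n,D_n)\subset M_n$. By Lemma 2.1, an endpoint of $J_n$ belongs to $M_n$. It remains to show that there are at most five different segments $J_n$, for then $a$ and their endpoints pierce $(M_n)$.

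By construction, $J_n$ lies in a supporting plane $\Pi_n$ of $A$ which is parallel to $w$. It is the intersection of $A$ with a line which supports $A\cap\Pi_n$ within $\Pi_n$. In particular, at most one of the segments is parallel to $w$.

At a given point of a planar convex set, at most two supporting lines contain a further point of the set. Indeed, among three pairwise nonparallel directions in a closed half-plane, one lies strictly between the other two. Apply this observation to the projection of $A$ along $w$. It shows that the segments not parallel to $w$ have at most two different planes $\Pi_n$. Apply it again to $A\cap\Pi_n$. Each of these planes gives at most two segments.\eop

We can now prove the main result.

\medskip
{\bf Theorem 4.1}\ \ {\sl There is an absolute constant $C$ with the following property. Let $A\subset R^3$ be nonempty, compact and convex, let $(D_n)$ be a finite or infinite sequence of strict cones, and let $p\geq3$. If the sets $M(A,D_n)$ have the $(p,3)$-property, then at most $p^C$ points pierce them.}

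\medskip
{\bf Proof}\ \ We may assume that $A$ has more than one point. Since $M(A,\emptyset)=A$, we may also assume that the cones are nonempty.

First let the sequence be finite, and take the polygons $K_i$ and the tiles of Lemma 2.2. Give the indices arbitrary probability weights, and let $\beta$ be the largest total weight of the polygons meeting one tile. By Lemma 2.2, the polygons containing any one point also have weight at most $\beta$.

Among $2p-1$ independently drawn indices, either three are equal or $p$ are distinct. In both cases some three of the drawn polygons meet a common tile. So the probability $\alpha$ in Lemma 3.3 is at least $\binom{2p-1}{3}^{-1}$. That lemma gives $\beta\geq\varepsilon$, where $\varepsilon=cp^{-12}$.

This holds for all weights on the indices. By the minimax theorem for matrix games, there are probability weights on the tiles such that every $K_i$ meets tiles of weight at least $\varepsilon$. Lemma 3.5 now divides the indices into at most $C\varepsilon^{-12}$ classes, in each of which the $K_i$ have a common point or meet a common tile. By Lemma 2.2, the sets $M(A,D_i)$ of each class have a common point. As $p\geq3$, the number of classes is at most $r=\lfloor p^{C}\rfloor$ for a suitable $C$.

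Now let the sequence be infinite. For every $m$, the first $m$ indices can be coloured with $r$ colours so that the sets of each colour have a common point. By K\"onig's lemma, all the indices can be coloured with $r$ colours so that every finite family of sets of one colour has a common point. Lemma 4.1 gives a piercing set of at most $11r$ points, and we enlarge $C$.\eop

{\bf Theorem 4.2}\ \ {\sl Let $(E,\xi)={\rm ind}(E_n,\xi_n)$, and let $S_n$ be an ordering cone in $E_n$ for each $n$. Let $A\subset E_1$ be a nonempty compact convex set of dimension at most three. Let $p\geq3$, and let $C$ be as in Theorem 4.1.

{\rm (i)} If the sets $E(A,S_n)$ have the $(p,3)$-property, then $A$ has a lastingly efficient set of at most $p^C$ points.

{\rm (ii)} If the cones are solid and the sets $\wE_n(A,S_n)$ have the $(p,3)$-property, then $A$ has a lastingly weakly efficient set of at most $p^C$ points.

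{\rm (iii)} If the sets $GHe_n(A,S_n)$, $1\leq n\leq m$, are nonempty and have the $(p,3)$-property, then at most $p^C$ points pierce them.}

\medskip
{\bf Proof}\ \ We may assume that $A$ has more than one point, and we regard $L={\rm span}(A-A)$ as a subspace of $R^3$. Then (i) and (ii) follow from (1) and Theorem 4.1.

For (iii), choose a point $a_I$ in each nonempty intersection $\bigcap_{n\in I}GHe_n(A,S_n)$. For $n\in I$, let $W_{n,I}$ be a dilating cone of $S_n$ belonging to $a_I$. Since $A\neq\{a_I\}$, we have $W_{n,I}\neq E_n$, so $0$ is not interior to $W_{n,I}$. Let $W_n$ be the intersection of the finitely many sets $\inter_{\xi_n}W_{n,I}$. Then $W_n\cup\{0\}$ is a dilating cone of $S_n$, and $D_n=W_n\cap L$ is a strict cone. Moreover
$$a_I\in M(A,D_n)\subset GHe_n(A,S_n)\qquad(n\in I).$$
So the sets $M(A,D_n)$ have the $(p,3)$-property, and Theorem 4.1 applies.\eop

Part (iii) does not extend to infinitely many cones. Let $A$ be the unit disc, let $e_\theta=(\cos\theta,\sin\theta)$, and let $S_n$ be the dual cone of $\{e_0,e_{1/n}\}$. The sets $GHe(A,S_n)=\{-e_\theta:\,0<\theta<1/n\}$ are nonempty and decreasing, but no finite set pierces them.

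The following examples show that Theorem 4.2 is sharp in three other respects. Identify $R^3$ with the space of affine functions $a(x,z)$ on the plane. For a convex polygon or segment $K$ in the plane, put
$$S_K=\{0\}\cup\{a:\ a>0\ \mbox{on}\ K\}.$$
This is a solid ordering cone. Since $S_K\setminus\{0\}$ is open, the three notions of efficiency coincide for it. By separation, a point of a compact convex set $A$ is efficient for $S_K$ exactly when it minimizes, over $A$, the evaluation at some point of $K$. If $A$ is a Euclidean ball, different evaluations have different unique minimizers. So the efficient sets of a ball intersect exactly as the sets $K$ do.

\medskip
{\bf Example 4.1} (pairs are not enough)\ \ Put $\lambda_i(z)=2iz-i^2=z^2-(z-i)^2$ and
$$K_i=\{(\lambda_i(z),z):\ 1\leq z\leq m\},\qquad i=1,\dots,m.$$
The segments $K_i$ and $K_j$ meet only at $z=(i+j)/2$, so no three have a common point. For a ball, every two of the efficient sets meet, yet at least $m/2$ points are needed to pierce them.

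\medskip
{\bf Example 4.2} (there is no Helly number)\ \ Keep these segments, with $m\geq4$. For small $\varepsilon>0$, let $A$ be the convex hull of the affine functions
$$u_v=-\lambda_v(z),\qquad u_v'=u_v-\varepsilon\big(x-\lambda_v(z)+\tfrac12\big),\qquad v=1,\dots,m.$$
On $K_i$ we have
$$u_w-u_v=(z-w)^2-(z-v)^2,\qquad u_v'-u_v=\varepsilon\big((z-i)^2-(z-v)^2-\tfrac12\big).$$
Thus $u_v$ is not efficient for $S_{K_v}$. For $i\neq v$ it is efficient for $S_{K_i}$, because it is minimal at the point of $K_i$ with $z=v$.

Suppose that $u_v'$ is minimal at a point of $K_i$. Comparison with $u_w$, where $w$ is an integer nearest to $z$, gives $(z-v)^2\leq\frac12$ if $\varepsilon$ is small. Comparison with $u_v$ then gives $(z-i)^2\leq1$. Hence $|i-v|\leq1$, so $u_v'$ is efficient for at most three of the cones. Therefore every $m-1$ of the cones have a common efficient point, while by Lemma 2.1(ii) all $m$ have none.

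\medskip
{\bf Example 4.3} (convexity is needed)\ \ Fix $2\leq q<m$, and list the $q$-element subsets of $\{1,\dots,m\}$ as $F_1,\dots,F_r$. Put
$$K_i=\{i\}\times[-1,i^2],\qquad c_j=2jx-j^2+\tfrac12-z,\qquad u_v=tvz,$$
where $t$ is large. The function $c_j$ is positive on $K_j$ and negative at the upper end of every other $K_i$. Let $A$ consist of the points $u_v$ and of small closed balls with centres $u_v-c_j$, $j\notin F_v$.

For $j\notin F_v$, the point $u_v$ is not efficient for $S_{K_j}$. For $i\in F_v$ it is efficient for $S_{K_i}$. Indeed, a nonzero difference $u_v-b$ with $b\in A$ is either close to some $c_j$ with $j\neq i$, or within a distance independent of $t$ from some $t(v-w)z$ with $w\neq v$. In both cases it is negative at an end of $K_i$. Since the $K_i$ are disjoint, a point of one of the balls is efficient for at most one cone. So every $q$ of the cones have a common efficient point in the compact set $A$, but at least $m/q$ points are needed to serve all of them.

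\section*{\large\bf 5 \ \ Arbitrary patterns of common efficient points in dimension four}

A simplicial complex on a nonempty set $V$ is a family of finite subsets of $V$ which contains all singletons and is closed under taking subsets.

\medskip
{\bf Theorem 5.1}\ \ {\sl There is a sequence $(S_n)_{n\geq1}$ of closed, solid, polyhedral ordering cones in $R^4$ with the following property. For every simplicial complex $\Sigma$ on a set $V$ of positive integers, there is a compact convex set $A\subset R^4$ such that, for every nonempty finite $I\subset V$,
$$\bigcap_{i\in I}GHe(A,S_i)\neq\emptyset\ \ \mbox{if}\ I\in\Sigma,\qquad
\bigcap_{i\in I}\wE(A,S_i)=\emptyset\ \ \mbox{if}\ I\notin\Sigma.$$
If $V$ is finite, then $A$ can be taken to be a polytope.}

\medskip
{\bf Proof}\ \ Write the points of $R^4$ as $x=(y,r,s)$ with $y\in R^2$, and let $\|\cdot\|$ be the maximum norm. Put
$$p_i=\big(\cos\tfrac1i,\ \sin\tfrac1i\big),\qquad \rho_i=\inf_{j\neq i}\big(1-\langle p_i,p_j\rangle\big)\in(0,1),$$
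$$g_i(x)=r+\langle p_i,y\rangle,\qquad b_j=\big(-p_j,\ 1-\tfrac12\rho_j,\ 0\big).$$
Then $\|b_j\|\leq1$ and $g_i(b_i)=-\rho_i/2$. For $j\neq i$,
$$g_i(b_j)=1-\langle p_i,p_j\rangle-\tfrac12\rho_j\geq\tfrac12\big(1-\langle p_i,p_j\rangle\big)\geq\tfrac12\rho_i.$$
Define
\begin{equation}
S_i=\big\{x:\ g_i(x)\geq|s|+\tfrac14\rho_i\|x\|\big\}.
\end{equation}
This is a closed polyhedral ordering cone, and
\begin{equation}
-b_i\in\inter S_i,\qquad b_j\in\inter S_i\quad(j\neq i).
\end{equation}

Let $\overline\Sigma$ consist of those subsets of $V$ all of whose finite subsets belong to $\Sigma$. It is compact in $\{0,1\}^V$. For $F\in\overline\Sigma$ and $j\in V$ put
$$t_F=\sum_{i\in F}3^{-i}\in\big[0,\tfrac12\big],\qquad u_F=(0,t_F^2,t_F),\qquad \varepsilon_j=\tfrac14\,9^{-j}.$$
Looking at the first index at which two sets differ, we see that
\begin{equation}
(t_F-t_G)^2\geq\varepsilon_i\qquad\mbox{whenever}\ i\in F\setminus G.
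\end{equation}
The set
$$X=\{u_F:\ F\in\overline\Sigma\}\cup\{u_F+\varepsilon_jb_j:\ F\in\overline\Sigma,\ j\in V\setminus F\}$$
is compact, because $F\mapsto u_F$ is continuous, each condition $j\notin F$ is closed, and $\varepsilon_jb_j\to0$. So $A=\conv X$ is compact, and it is a polytope if $V$ is finite.

Let $F\in\Sigma$ and $i\in F$. By (2), the functional $f(x)=g_i(x)-2t_Fs$ is strictly positive on $S_i\setminus\{0\}$. We have
$$f(u_G)-f(u_F)=(t_G-t_F)^2,$$
$$f(u_G+\varepsilon_jb_j)-f(u_F)=(t_G-t_F)^2+\varepsilon_jg_i(b_j).$$
The last expression is positive for $j\neq i$. For $j=i\notin G$ it is nonnegative by (4). Hence $u_F$ minimizes $f$ on $A$. The dilating cone $\{f>0\}\cup\{0\}$ shows that $u_F\in GHe(A,S_i)$. This holds for every $i\in F$.

Conversely, suppose that the cones $S_i$, $i\in I$, have a common weakly efficient point. By Lemma 2.1(ii), they have one in $X$. By (3), the point $u_F+\varepsilon_jb_j$ is not weakly efficient for any $S_i$ with $i\neq j$. Also by (3), the point $u_F$ is not weakly efficient for any $S_j$ with $j\in V\setminus F$. So $I$ is a singleton or is contained in some $F\in\overline\Sigma$. In both cases $I\in\Sigma$.\eop

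The same proof works in the inductive limit of the spaces $E_n=R^{n+3}$, if $S_n\subset E_n$ is defined by (2) with the maximum norm of $E_n$. Fix any $q\geq2$, and let $\Sigma$ consist of all sets of at most $q$ positive integers. We obtain a compact convex set $A\subset E_1=R^4$ for which every $q$ steps have a common globally properly efficient point, while no point is weakly efficient at more than $q$ steps. In particular, $A$ has no finite lastingly weakly efficient set. Thus three is the largest dimension in which any $(p,q)$-property guarantees a finite lastingly efficient set for all compact convex feasible sets.

\bigskip
\noindent{\bf References}
\begin{description}
\item{[1]} D. T. Luc, Theory of Vector Optimization, Springer, Berlin, 1989.
\item{[2]} J. Jahn, Vector Optimization, Springer, Berlin, 2004.
\item{[3]} J. H. Qiu, Non-conflicting ordering cones and vector optimization in inductive limits, arXiv:1312.2663 (2013).
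\item{[4]} A. Sterna-Karwat, On existence of cone-maximal points in real topological linear spaces, Israel J. Math. {\bf 54} (1986) 33-41.
\item{[5]} N. Alon, D. J. Kleitman, Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem, Adv. Math. {\bf 96} (1992) 103-112.
\item{[6]} N. Alon, G. Kalai, J. Matou\v{s}ek, R. Meshulam, Transversal numbers for hypergraphs arising in geometry, Adv. in Appl. Math. {\bf 29} (2002) 79-101.
\item{[7]} Z. Pat\'akov\'a, Bounding Radon number via Betti numbers, in: 36th International Symposium on Computational Geometry, LIPIcs {\bf 164}, 2020.
\item{[8]} J. Matou\v{s}ek, Bounded VC-dimension implies a fractional Helly theorem, Discrete Comput. Geom. {\bf 31} (2004) 251-255.
\item{[9]} I. B\'ar\'any, G. Kalai, Helly-type problems, Bull. Amer. Math. Soc. {\bf 59} (2022) 471-502.
\item{[10]} C. Keller, S. Smorodinsky, G. Tardos, Improved bounds on the Hadwiger--Debrunner numbers, Israel J. Math. {\bf 225} (2018) 925-945.
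\item{[11]} J. Matou\v{s}ek, Lectures on Discrete Geometry, Springer, New York, 2002.
\item{[12]} S. Buzaglo, R. Pinchasi, G. Rote, Topological hypergraphs, in: Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, pp. 71-81.
\item{[13]} K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. {\bf 4} (1989) 387-421.
\end{description}

\end{document}
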